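\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[square,authoryear]{natbib}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Multiplicative Weights Guarantee\\ for Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplicative weight updates give a simple way to learn the graph of a Markov random field from samples. Chaturvedi and Scarlett (AISTATS, 2020) bounded the sample complexity of this method for Gaussian models, using a truncation argument, the regret bound for Hedge, a martingale inequality of van de Geer, and Bernstein's inequality. In this paper, we prove their theorem, for the same algorithm and parameters, with one elementary estimate on a product of two Gaussians in place of these four ingredients. The idea is to measure losses relative to the true regression vector. The total weight then never falls below one, yet it shrinks in expectation whenever the current estimate is poor.
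\end{abstract}

\section{Introduction}

A graphical model records which variables in a large collection interact directly, and \emph{graphical model selection} asks for these interactions to be identified from data. For a Gaussian vector, the task is to locate the non-zero entries of the inverse covariance matrix, preferably from far fewer samples than there are variables.

\citet{CS20} showed that this can be done with the Sparsitron, a multiplicative weights algorithm that \citet{KM17} designed for Ising models. Much of their analysis goes into dealing with the unboundedness of Gaussian samples. In this paper, we give a short proof of their main theorem in which unboundedness needs no separate treatment; see Section~\ref{sec:contributions} and Theorem~\ref{thm:main}.

\subsection{Related Work}

\textbf{Learning Gaussian graphical models.} Recovering the graph by regressing each variable on the others was studied by \citet{MB06}. Later guarantees include those of \citet{CLZ16} under $\ell_1$-type assumptions, and those of \citet{KKMM20} for attractive and walk-summable models. These concern other algorithms. For the Gaussian Sparsitron, the only proof we know of is the original one in \citep{CS20}. From that paper and \citep{KM17} we keep the overall plan: some candidate has small risk, validation finds a comparable one, and small risk gives coordinate-wise accuracy. We also use their observation that the risk is controlled by the mean of the linearized loss, taken relative to the true weight vector.

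\medskip\noindent
\textbf{Analyses of multiplicative weights.} For linear regression, the Sparsitron update is essentially the $\mathrm{EG}^{\pm}$ update of \citet{KW97}. Bounding the total weight from both sides is the classical argument of \citet{LW94} and \citet{FS97}, and \citet{GK95} applied Markov's inequality to such a total in their algorithm for matrix games.

The closest precedent for our main step is \citep[Thm.~4.2]{JRT08}. There, an expectation is moved inside the weighted sum over experts, so that exponential moments can stand in for bounded losses. The result is a bound in expectation against the best single expert. We apply this device to linearized losses, and to a power of the total weight instead of its logarithm, which yields a tail bound. In a similar spirit, \citet{LNNEN23} analyze stochastic mirror descent directly through a moment generating function. Their theorem assumes sub-Gaussian gradient noise, which fails here because the gradients are products of Gaussians.

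\subsection{Contributions}\label{sec:contributions}

In the notation of Section~\ref{sec:problem}, the main theorem of \citet[Thm.~9]{CS20} states that their algorithm recovers the graph with probability at least $1-\delta$ from
\begin{equation}
 m = O\left(\frac{\lambda^4\nu_{\max}^2\theta_{\max}^2}{\kappa^4}\log^3\frac{p}{\delta}\right) \label{eq:target}
\end{equation}
samples. We prove this in full, with one factor of $\log\frac p\delta$ reduced to $\log p$. The proof is simpler in two ways.
\begin{itemize}
\item The original analysis of the updates restricts to an event on which the losses are bounded, and invokes the Hedge regret bound there. It then converts regret into risk through a martingale inequality \citep{vdG95}, whose moment conditions must be verified. We bound neither the losses nor the regret. A single application of Markov's inequality to the total weight gives the risk bound (Lemma~\ref{lem:train}).
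\item The original analysis of validation uses Bernstein's inequality and a second moment calculation. We observe that the difference of two squared errors has the same form as a loss in the update, so one estimate (Lemma~\ref{lem:mgf}) serves both stages.
\end{itemize}
The proof relies only on the even moments of a Gaussian and the inequalities of Cauchy--Schwarz, Jensen and Markov. Appendix~\ref{app:tuned}, which is not needed for \eqref{eq:target}, obtains a better bound for a modified algorithm by the same argument.

\section{Problem Statement}\label{sec:problem}

Let $X\sim\mathcal N(0,\Sigma)$ take values in $\bbR^p$, where $p\ge2$ and $\Sigma$ is positive definite, and let $\Theta=[\theta_{ij}]=\Sigma^{-1}$. The graph $G$ has vertex set $[p]=\{1,\dots,p\}$, and its edge set $E$ consists of the pairs $i\ne j$ with $\theta_{ij}\neq0$. From independent copies $X^1,\dots,X^m$ of $X$, we seek an estimate $\hat G$ with $\bbP(\hat G\ne G)\le\delta$, for a given $\delta\in(0,1)$. All logarithms are natural.

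\medskip\noindent
\textbf{Definitions and assumptions.} The parameters are those of \citep{CS20}:
\[
 \kappa=\min_{(i,j)\in E}\frac{|\theta_{ij}|}{\sqrt{\theta_{ii}\theta_{jj}}},\qquad
 \lambda\ge\max_i\sum_{j\ne i}\frac{|\theta_{ij}|}{\theta_{ii}},\qquad
 \theta_{\max}=\max_i\theta_{ii},\qquad
 \nu_{\max}=\max_i\Sigma_{ii}.
\]
If $E$ is empty, we allow any $0<\kappa\le\min\{1,\lambda\}$. The bound \eqref{eq:target} is stated under two \emph{scaling assumptions}: $\lambda=\Omega(1)$, and all four parameters lie between $1/\mathrm{poly}(p)$ and $\mathrm{poly}(p)$. We use these only to simplify the final expression.

\section{Overview of the Algorithm}

Fix a node $i$ and let $n=p-1$. Write $y=X_i$ and $x=(X_j)_{j\ne i}\in\bbR^n$, and split each sample $X^t$ into $(x^t,y^t)$ in the same way. The algorithm estimates the weight vector
\[
 w=w^i=(-\theta_{ij}/\theta_{ii})_{j\ne i},
\]
which satisfies $\|w\|_1\le\lambda$. These vectors determine the graph. For a non-edge we have $w^i_j=w^j_i=0$. For an edge we have $|w^i_jw^j_i|\ge\kappa^2$, so that
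\begin{equation}
 \max\{|w^i_j|,|w^j_i|\}\ge\kappa. \label{eq:edge}
\end{equation}
In particular, $\kappa\le\lambda$.

\begin{definition}
For $u,z\in\bbR^n$, let $\langle u,z\rangle=\bbE[(u\cdot x)(z\cdot x)]$. The \emph{expected risk} of $v\in\bbR^n$ is $\varepsilon(v)=\langle v-w,v-w\rangle$.
\end{definition}

We now recall the algorithm of \citep{CS20}, writing out the step that doubles and pads the coordinates to allow for signed weights. There are $N=2n+1$ experts,
\[
 (c_1,\dots,c_N)=(\lambda\mathbf e_1,\dots,\lambda\mathbf e_n,-\lambda\mathbf e_1,\dots,-\lambda\mathbf e_n,0),
\]
whose convex hull is $\{v:\|v\|_1\le\lambda\}$. The samples are split as $m=T+M$, and the parameters take their original values:\footnote{The Sparsitron is run in dimension $N$, which gives the $\log N$ in $\beta$. Using $\log n$ there instead, for $n\ge2$, changes only the numerical constants in Section~\ref{sec:recovery}.}
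\[
 B=\sqrt{2\log\frac{2pT}{\delta}},\qquad D=B\sqrt{\nu_{\max}(\lambda+1)},\qquad \beta=\frac1{1+\sqrt{(\log N)/T}}.
\]

\noindent\textbf{Algorithm 1 (Sparsitron at node $i$).}
\begin{enumerate}
\item Set $\tilde x^t=[x^t,-x^t,0]/D$ and $\tilde y^t=y^t/D$, and let $\pi^1$ be uniform on $[N]$.
\item For $t=1,\dots,T$, record the candidate $v^t=\sum_k\pi^t_kc_k$, and define the probability vector $\pi^{t+1}$ by
\[
 \pi^{t+1}_k\propto\pi^t_k\,\beta^{l^t_k},\qquad l^t=\tfrac12\big(\mathbf 1+(\lambda\pi^t\cdot\tilde x^t-\tilde y^t)\tilde x^t\big).
\]
\item Return a candidate $\hat v\in\{v^1,\dots,v^T\}$ that minimizes $\frac1{MD^2}\sum_{r=T+1}^{T+M}(\hat v\cdot x^r-y^r)^2$.
\end{enumerate}

\noindent\textbf{Algorithm 2 (Graph selection).} Run Algorithm 1 at each node $i$ to obtain $\hat v^i$. Join $i$ and $j$ in $\hat G$ when $\max\{|\hat v^i_j|,|\hat v^j_i|\}\ge2\kappa/3$.

\medskip
The normalization only sets a step size. Indeed, since $\lambda\tilde x^t_k=c_k\cdot x^t/D$, the update is
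\begin{equation}
 \pi^{t+1}_k\propto\pi^t_k\exp\big(-\alpha\,(v^t\cdot x^t-y^t)(c_k\cdot x^t)\big), \label{eq:update}
\end{equation}
where
\[
 \alpha=\frac{\log(1/\beta)}{KB^2},\qquad K=2\lambda(\lambda+1)\nu_{\max}.
\]

\section{Analysis and Sample Complexity}

The node $i$ remains fixed until Section~\ref{sec:recovery}. We use a risk tolerance $\gamma$ and two constants derived from it:
\begin{equation}
 \gamma=\frac{\kappa^2}{54\,\theta_{\max}},\qquad
 A=\frac K\gamma=\frac{108\,\lambda(\lambda+1)\nu_{\max}\theta_{\max}}{\kappa^2},\qquad
 s=\frac{\gamma}{8K^2}. \label{eq:constants}
\end{equation}

\subsection{Preliminary Results}

We begin with two standard facts. The second is \citep[Lemma~8]{CS20}, with a shorter proof.

\begin{lemma}\label{lem:cov}
For every $z\in\bbR^n$, we have
\[
 \text{\rm(i)}\ \ \bbE[(y-w\cdot x)(z\cdot x)]=0,\qquad\qquad
 \text{\rm(ii)}\ \ \|z\|_\infty^2\le\theta_{\max}\langle z,z\rangle.
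\]
\end{lemma}

\begin{proof}
The vector $Y=\Theta X$ satisfies $\bbE[YX^\top]=I$ and $\bbE[YY^\top]=\Theta$. Part (i) follows because $y-w\cdot x=Y_i/\theta_{ii}$. For $j\ne i$ we have $z_j=\bbE[Y_j\,(z\cdot x)]$, so Cauchy--Schwarz gives $z_j^2\le\theta_{jj}\langle z,z\rangle$.
\end{proof}

Taking $z$ to be a coordinate vector in (ii) shows that $\nu_{\max}\theta_{\max}\ge1$. Since $\kappa\le\lambda$, it follows that $A\ge108$.

The next lemma is the usual power series bound for a sub-exponential variable. It is our only use of Gaussianity.

\begin{lemma}\label{lem:mgf}
Fix $u,z\in\bbR^n$ with $\|u\|_1\le\lambda$ and $\|z\|_1\le2\lambda$, and let $F=(u\cdot x-y)(z\cdot x)$. Then
\[
 \bbE[e^{-sF}]\le1-s\big(\langle u-w,z\rangle-\gamma\big).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:cov}(i) gives $\bbE[F]=\langle u-w,z\rangle$. The two factors of $F$ are centered Gaussians. By the triangle inequality in $L^2$, their standard deviations are at most $(\lambda+1)\sqrt{\nu_{\max}}$ and $2\lambda\sqrt{\nu_{\max}}$, and these bounds have product $K$. Cauchy--Schwarz therefore gives $\bbE|F|^r\le K^r(2r-1)!!\le(2K)^r\,r!$. Since $2sK=\frac1{4A}\le\frac12$, expanding the exponential yields
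\[
 \bbE[e^{-sF}]-1+s\,\bbE[F]\le\sum_{r\ge2}(2sK)^r\le8s^2K^2=s\gamma. \qedhere
\]
\end{proof}

\subsection{Bounding the Expected Risk}

We first show that the candidates have small risk on average. Let $\bbE_{t-1}$ denote expectation conditioned on $X^1,\dots,X^{t-1}$. These samples determine $\pi^t$ and $v^t$.

\begin{lemma}\label{lem:train}
If $0<\alpha\le s$, then
\[
 \bbP\bigg(\frac1T\sum_{t=1}^T\varepsilon(v^t)>2\gamma\bigg)\le N^{s/\alpha}e^{-s\gamma T}.
\]
\end{lemma}

\begin{proof}
Define the loss of expert $k$ relative to $w$, and the corresponding total weight, by
\[
 F^t_k=(v^t\cdot x^t-y^t)\big((c_k-w)\cdot x^t\big),\qquad
 W_t=\sum_{k=1}^N\exp\Big(-\alpha\sum_{r\le t}F^r_k\Big).
\]
Then $W_0=N$. Writing $w$ as a convex combination $\sum_kq_kc_k$, we have $\sum_kq_kF^t_k=0$ for every $t$. Hence some $k$ has $\sum_{t\le T}F^t_k\le0$, and so $W_T\ge1$ for every realization of the samples.

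Replacing $c_k$ by $c_k-w$ in \eqref{eq:update} multiplies all weights by a common factor. Thus $\pi^t_k$ is the $k$-th term of $W_{t-1}$ divided by $W_{t-1}$. As $s/\alpha\ge1$, Jensen's inequality gives
\[
 \Big(\frac{W_t}{W_{t-1}}\Big)^{s/\alpha}=\Big(\sum_k\pi^t_ke^{-\alpha F^t_k}\Big)^{s/\alpha}\le\sum_k\pi^t_ke^{-sF^t_k}.
\]
Apply Lemma~\ref{lem:mgf} to each term, with $u=v^t$ and $z=c_k-w$. Since $\sum_k\pi^t_k(c_k-w)=v^t-w$, we obtain
\begin{equation}
 \bbE_{t-1}\bigg[\Big(\frac{W_t}{W_{t-1}}\Big)^{s/\alpha}\bigg]\le1-s\big(\varepsilon(v^t)-\gamma\big)\le e^{-s(\varepsilon(v^t)-\gamma)}. \label{eq:drift}
\end{equation}
Consequently, the positive variables $S_t=W_t^{s/\alpha}\exp\big(s\sum_{r\le t}(\varepsilon(v^r)-\gamma)\big)$ satisfy $\bbE_{t-1}[S_t]\le S_{t-1}$, and so $\bbE[S_T]\le S_0=N^{s/\alpha}$. On the event in the statement, $W_T\ge1$ implies $S_T>e^{s\gamma T}$. Markov's inequality completes the proof.
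\end{proof}

The same estimate shows that validation returns a nearly optimal candidate.

\begin{lemma}\label{lem:validate}
The output of Algorithm 1 satisfies
\[
 \bbP\Big(\varepsilon(\hat v)>\min_{t\in[T]}\varepsilon(v^t)+4\gamma\Big)\le Te^{-s\gamma M}.
\]
\end{lemma}

\begin{proof}
Condition on the first $T$ samples. Let $v^*$ be a candidate of least risk, and let $v$ be a candidate with $\varepsilon(v)>\varepsilon(v^*)+4\gamma$. In Lemma~\ref{lem:mgf}, take $u=(v+v^*)/2$ and $z=v-v^*$. Then
\[
 F=\tfrac12\big[(v\cdot x-y)^2-(v^*\cdot x-y)^2\big],\qquad
 \langle u-w,z\rangle=\tfrac12\big[\varepsilon(v)-\varepsilon(v^*)\big]>2\gamma,
\]
so $\bbE[e^{-sF}]\le e^{-s\gamma}$. The algorithm can return $v$ only if the values of $F$ on the $M$ validation samples have a non-positive sum. By Markov's inequality and independence, this has probability at most $(\bbE[e^{-sF}])^M\le e^{-s\gamma M}$. There are at most $T$ choices of $v$.
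\end{proof}

\subsection{Graph Recovery and Sample Complexity}\label{sec:recovery}

It remains to substitute the parameters. Suppose that
\begin{equation}
 T\ge16A^2B^4\log N\qquad\text{and}\qquad M\ge4A^2B^2. \label{eq:TM}
\end{equation}

\noindent\textbf{The error probability.} Let $h=\sqrt{(\log N)/T}$, so that $h\le\frac1{4AB^2}\le1$ and $\frac h2\le\log(1+h)\le h$. By definition,
\[
 s\gamma=\frac1{8A^2}\qquad\text{and}\qquad\frac s\alpha=\frac{B^2}{8A\log(1+h)}.
\]
Using $B^2\ge2$ and $\log N=h^2T$, we find
\[
 \frac s\alpha\ge\frac{B^2}{8Ah}\ge\frac{B^4}2\ge1\qquad\text{and}\qquad
 \frac s\alpha\log N\le\frac{B^2hT}{4A}\le\frac T{16A^2}.
\]
Hence Lemma~\ref{lem:train} applies, and its bound is at most $e^{-T/(16A^2)}\le e^{-B^2/2}\le\frac\delta{2p}$. The bound in Lemma~\ref{lem:validate} is at most $Te^{-B^2/2}=\frac\delta{2p}$. By a union bound, with probability at least $1-\delta$ the output at every node has risk at most $6\gamma=\frac{\kappa^2}{9\theta_{\max}}$.

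\medskip\noindent
\textbf{Recovering the graph.} On this event, Lemma~\ref{lem:cov}(ii) gives $\|\hat v^i-w^i\|_\infty\le\kappa/3$ for all $i$. The quantity $\max\{|\hat v^i_j|,|\hat v^j_i|\}$ is then at most $\kappa/3$ for a non-edge, and at least $2\kappa/3$ for an edge by \eqref{eq:edge}. Therefore $\hat G=G$.

\medskip\noindent
\textbf{Counting the samples.} Since $B$ depends on $T$, we exhibit a solution of \eqref{eq:TM}. Let $L=\log\frac{Ap}\delta$, so that $L\ge\max\{5,\log N\}$, and take\footnote{A smaller $M$ is chosen in \citep{CS20}, based on their Lemma~7. That lemma asserts that an empirical mean is accurate to order $1/M$ rather than $1/\sqrt M$; its proof omits a factor $M$ from the variance term in Bernstein's inequality. Their theorem concerns only the total $T+M$, and it stands, since $M\le T$ here.}
\[
 T=\lceil1600A^2L^2\log N\rceil,\qquad M=\lceil40A^2L\rceil.
\]
Then $2pT/\delta\le6400L^3e^{2L}\le e^{5L}$, so $B^2\le10L$ and \eqref{eq:TM} holds. Under the scaling assumptions, $A=O(\lambda^2\nu_{\max}\theta_{\max}/\kappa^2)$ and $L=O(\log\frac p\delta)$. We have proved the following.

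\begin{theorem}\label{thm:main}
Let $A$ be as in \eqref{eq:constants}. For every $\delta\in(0,1)$, Algorithm 2 satisfies $\bbP(\hat G\ne G)\le\delta$ whenever \eqref{eq:TM} holds, and this can be arranged with $m=T+M=O\big(A^2\log p\,\log^2\frac{Ap}\delta\big)$. In particular, under the scaling assumptions of Section~\ref{sec:problem}, it suffices to take
\[
 m=O\left(\frac{\lambda^4\nu_{\max}^2\theta_{\max}^2}{\kappa^4}\,\log p\,\log^2\frac p\delta\right).
\]
\end{theorem}

Since $\log p\le\log\frac p\delta$, this contains the guarantee \eqref{eq:target} of Chaturvedi and Scarlett.

\section{Conclusion}

We have derived the sample complexity of the Gaussian Sparsitron from one exponential moment bound, used once for the updates and once for validation. The experts enter the proof only through a weighted average, so their largest loss never has to be controlled. The factor $B$ in the normalization is therefore unnecessary, and its only effect is to shorten the steps. This confirms the suggestion in \citep[Sec.~5]{CS20} that the normalization is more conservative than needed, and Appendix~\ref{app:tuned} quantifies the gain from longer steps.

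\appendix

\section{A Variant with Longer Steps and No Validation}\label{app:tuned}

This appendix is not used in the proof of Theorem~\ref{thm:main}. We retune the step size, and we replace validation by the standard device of averaging the candidates \citep{CCG04}.

\begin{proposition}
At each node, run the update \eqref{eq:update} with $\alpha=\gamma/(32K\nu_{\max})$ and return $\hat v=\frac1T\sum_{t=1}^Tv^t$. Then thresholding as in Algorithm 2 gives $\bbP(\hat G\ne G)\le\delta$ with
\[
 m=T=\left\lceil\frac{64K\nu_{\max}}{\gamma^2}\log\frac{pN}\delta\right\rceil
 =O\left(\frac{\lambda(\lambda+1)\nu_{\max}^2\theta_{\max}^2}{\kappa^4}\log\frac p\delta\right).
\]
The procedure makes one pass over the samples and uses $O(mp^2)$ operations.
\end{proposition}

\begin{proof}
Since $\kappa\le1\le\nu_{\max}\theta_{\max}$, we have $\gamma\le\nu_{\max}$, and hence $2\alpha K\le\frac12$. In the setting of Lemma~\ref{lem:mgf}, the orthogonality in Lemma~\ref{lem:cov}(i) gives
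\[
 \bbE[(u\cdot x-y)^2]=\varepsilon(u)+\bbE[(y-w\cdot x)^2]\le\varepsilon(u)+\bbE[y^2]\le\varepsilon(u)+\nu_{\max}.
\]
Also, $\bbE[(z\cdot x)^2]\le4\lambda^2\nu_{\max}\le2K$. The product $\sigma$ of the two standard deviations thus satisfies both $\sigma\le K$ and $\sigma^2\le2K(\varepsilon(u)+\nu_{\max})$. The series in Lemma~\ref{lem:mgf}, with $(\alpha,\sigma)$ in place of $(s,K)$, now gives
\[
 \bbE[e^{-\alpha F}]-1+\alpha\langle u-w,z\rangle\le8\alpha^2\sigma^2\le\frac\alpha2\big(\varepsilon(u)+\gamma\big).
\]
Averaging over the experts as in \eqref{eq:drift}, we get $\bbE_{t-1}[W_t/W_{t-1}]\le e^{-\frac\alpha2(\varepsilon(v^t)-\gamma)}$. Hence $W_T\exp\big(\frac\alpha2\sum_{t\le T}(\varepsilon(v^t)-\gamma)\big)$ has mean at most $N$. As $W_T\ge1$, the average risk exceeds $2\gamma$ with probability at most $Ne^{-\alpha\gamma T/2}\le\delta/p$.

By convexity of $\varepsilon$ and a union bound, with probability at least $1-\delta$ we have $\varepsilon(\hat v)\le2\gamma$ at every node. The graph is then recovered as in Section~\ref{sec:recovery}. Each update costs $O(p)$ operations per node.
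\end{proof}

For $\lambda=\Omega(1)$, this improves on \eqref{eq:target} by a factor of order $(\lambda\log\frac p\delta)^2$. That is the gap which \citet{CS20} report between their bound and the one for ACLIME \citep{CLZ16} when $\nu_{\max}$ and $\theta_{\max}$ are of constant order.

\end{document}
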